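\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{Short Proofs of Concentration for\\ Latent Correlations in Arbitrary Mixed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Latent Gaussian copula models reduce graph estimation for mixed data to
the estimation of a correlation matrix. G\"obler, Drton, Mukherjee and Miloschewski
estimate this matrix by polychoric and polyserial correlations. Their main guarantee
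is a concentration inequality for a polyserial estimator built on Winsorized normal
scores. In this work, we prove that inequality in about one page. The scores are
compared with a clipped Gaussian sample, so that their total error can be found by
counting ranks, and the only probabilistic tools needed are the inequalities of
Hoeffding and of Dvoretzky, Kiefer and Wolfowitz. The resulting bound is stronger than
the original one and accounts for the estimated thresholds. We also give a direct
proof of the companion theorem on maximum likelihood estimators.
\end{abstract}

\section{Introduction}

Many data sets record continuous, binary and ordinal variables side by side. A common
way to model their dependence is to regard each variable as a monotone function of one
coordinate of a Gaussian vector \cite{Liu09,Fan17}. The graph of interest is then the
support of the latent precision matrix. Guarantees for estimators of this graph start
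from an entrywise error bound for the latent correlation matrix.

G\"obler et al.\ \cite{GDMM} give two such bounds for discrete variables with any
number of levels. Their Theorem~3.3 concerns the new estimator of that paper, which
handles one discrete and one continuous variable when the marginal transformation is
unknown. Their Theorem~3.2 concerns the classical polychoric and polyserial maximum
likelihood estimators (MLEs) \cite{Olsson79,Olsson82}. (We follow the numbering of the
arXiv version, and number our statements to match.) Both proofs are long. The first
adapts the analysis of Liu et al.\ \cite{Liu09}. It discards extreme observations by a
maximal inequality, splits the remaining range into a middle and an end region, and
treats a covariance, a mean and a standard deviation on each. The second bounds three
derivatives of each log-likelihood and checks a Morse condition in order to apply the
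landscape theorem of Mei et al.\ \cite{Mei18}.

Two further lines of work bear on these results. The first studies normal scores of
continuous data. Mai et al.\ \cite{Mai23} control the mean absolute error of the
scores, with or without Winsorization, uniformly over $d$ variables when
$\log d=o(n/\log n)$. We measure the error in the same way and reach the same regime.
Zhao \cite{Zhao26} uses the fact that a column of scores is a rearrangement of a fixed
grid, so that its norm is deterministic and its error is a one-dimensional matching
cost. With Gaussian concentration and a quadratic transport estimate from
\cite{BL19}, this yields the sharp rate for untruncated scores of continuous pairs.
We share this point of view. For a mixed pair, however, one variable is bounded, and
the elementary formula for the $L^1$ matching cost \cite{Vallender74} is enough.

The second line concerns likelihood estimators. Lee and Gu \cite{LeeGu26} obtain an
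exponential inequality at the parametric rate for the two-step polychoric estimator,
maximized over a compact subinterval of $(-1,1)$. Barnes and Dytso \cite{BD26} treat
general one-parameter MLEs whose score has a sub-Gaussian envelope. Our arguments use
older ideas: the view of a multinomial MLE as a minimum divergence estimator
\cite{Birch64}, the concavity of the ordered probit log-likelihood
\cite{Pratt81,Burridge81}, and the localization of minimizers of convex criteria
\cite{HP93}. No result of the papers mentioned so far is assumed below.

The contributions of this paper are the following.
\begin{itemize}
\item We prove Theorem~3.3 of \cite{GDMM} from one counting identity, with no division
into regions. The exponent improves from $\sqrt n\,\epsilon^2/\log n$ to
$n\epsilon^2/\log n$, the remainder of order $\{\log(nd_2)\}^{-1/2}$ disappears, and
the constants do not depend on the number of levels.
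\item We prove Theorem~3.2 of \cite{GDMM} from Pinsker's inequality and convexity. The
bound holds for every global maximizer over $[-1,1]$. It needs no assumption on
critical points and has no factor $\log n$.
\item Both proofs include the error of the first-step estimates, which the original
proofs hold fixed.
\end{itemize}

Section~\ref{sec:model} introduces the model and the MLEs. Section~\ref{sec:lgcm}
describes the nonparanormal estimator and states the results, and
Section~\ref{sec:concl} concludes. Complete proofs follow in the Supplementary
Materials; the central one is in Section~\ref{sm:main}.

\section{Background and model set-up}\label{sec:model}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function,
with $\Phi^{-1}(0)=-\infty$, $\Phi^{-1}(1)=\infty$ and $\phi(\pm\infty)=0$. The model
of \cite{GDMM}, expressed on the Gaussian scale, is as follows.

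\begin{definition}[Latent Gaussian copula model]
Let $d=d_1+d_2$ and $Z\sim N_d(0,\Sigma^*)$, where $\Sigma^*$ has unit diagonal. For
$j\le d_1$, the discrete variable $X_j$ has levels $x_j^1<\dots<x_j^{l_j+1}$,
$l_j\ge1$, and
\[
X_j=x_j^r\iff \Gamma_j^{r-1}\le Z_j<\Gamma_j^r,\qquad
-\infty=\Gamma_j^0<\Gamma_j^1<\dots<\Gamma_j^{l_j+1}=\infty .
\]
For $k>d_1$, the continuous variable $X_k$ satisfies $f_k(X_k)=Z_k$ for an unknown
increasing function $f_k$. If every $f_k$ is the identity, we speak of the latent
Gaussian model.
\end{definition}

We observe $n\ge2$ independent copies $(X_{i1},\dots,X_{id})$ of $X$. A pair of
variables belongs to \textit{Case I} if both are continuous, to \textit{Case II} if
exactly one is discrete, and to \textit{Case III} if both are discrete.
\textit{Case I} is covered by rank correlations \cite{Liu12,Xue12} and is not part of
either theorem. The thresholds are estimated from the cumulative proportions,
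\[
\hat\pi_j^r=\frac1n\sum_{i=1}^n\ind\{X_{ij}\le x_j^r\},\qquad
\hat\Gamma_j^r=\Phi^{-1}(\hat\pi_j^r),
\]
and we put $\pi_j^r=\E\hat\pi_j^r=\Phi(\Gamma_j^r)$.

\subsection{Maximum-likelihood estimation under the latent Gaussian model}

\begin{definition}[Two-step MLE; \textit{Case II}]\label{def:mle2}
Let $r_i$ be the index of the level of $X_{ij}$, and let $\tilde X_{ik}$ be $X_{ik}$
standardized by the empirical mean and standard deviation of its column. Then
$\hat\Sigma_{jk}^{\mathrm{ML}}$ is any maximizer over $\rho\in[-1,1]$ of
\[
\prod_{i=1}^n\Bigg[
\Phi\bigg(\frac{\hat\Gamma_j^{r_i}-\rho\tilde X_{ik}}{\sqrt{1-\rho^2}}\bigg)-
\Phi\bigg(\frac{\hat\Gamma_j^{r_i-1}-\rho\tilde X_{ik}}{\sqrt{1-\rho^2}}\bigg)\Bigg],
\]
where the values at $\rho=\pm1$ are defined by continuity.
\end{definition}

\begin{definition}[Two-step MLE; \textit{Case III}]\label{def:mle3}
Let $\hat Q$ be the table of relative frequencies of $(X_j,X_k)$. Let $Q(\rho,\Gamma)$
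be the table of cell probabilities of a standard normal pair with correlation $\rho$,
cut at the thresholds $\Gamma=(\Gamma_j,\Gamma_k)$. Then
$\hat\Sigma_{jk}^{\mathrm{ML}}$ is any maximizer over $\rho\in[-1,1]$ of
$\sum_{r,s}\hat Q_{rs}\log Q_{rs}(\rho,\hat\Gamma)$.
\end{definition}

\section{Latent Gaussian Copula Models}\label{sec:lgcm}

Definition~\ref{def:mle3} does not involve the functions $f_k$, so it and its analysis
carry over to the copula model. Only \textit{Case II} calls for a different estimator.

\subsection{Nonparanormal Case II}

Let $j\le d_1<k$. We have
$X_j=x_j^1+\sum_{r=1}^{l_j}(x_j^{r+1}-x_j^r)\ind\{Z_j\ge\Gamma_j^r\}$. Since
$\E[Z_k\mid Z_j]=\Sigma_{jk}^*Z_j$ and $\E[Z_j\ind\{Z_j\ge\gamma\}]=\phi(\gamma)$, it
follows that
\begin{equation}\label{eq:pop}
\E[Z_kX_j]=\Sigma_{jk}^*C_j,\qquad
C_j=\sum_{r=1}^{l_j}(x_j^{r+1}-x_j^r)\,\phi(\Gamma_j^r).
\end{equation}
The unobserved $Z_{ik}$ are replaced by Winsorized normal scores. For a truncation
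constant $0<\delta_n\le\Phi(-1)$, put
\[
b=\Phi^{-1}(1-\delta_n)\ge1,\qquad T(y)=\max\{-b,\min\{y,b\}\},\qquad
\psi=T\circ\Phi^{-1}.
\]
Thus $\psi(u)$ is the normal quantile of $u$ after $u$ has been Winsorized to
$[\delta_n,1-\delta_n]$.

\begin{definition}[Nonparanormal estimator; \textit{Case II} \cite{GDMM}]
Let $R_{ik}$ be the rank of $X_{ik}$ in its column, and let
$\hat Z_{ik}=\psi(R_{ik}/n)$. Let $\hat\sigma_k^2$ be the empirical variance of these
scores and $S_{jk}$ their empirical covariance with $(X_{ij})_{i\le n}$, both with
divisor $n$. Let $\hat C_j$ be $C_j$ evaluated at the estimated thresholds. Then
\[
\hat\Sigma_{jk}=\frac{S_{jk}}{\hat\sigma_k\,\hat C_j},
\]
with an arbitrary value if the denominator vanishes.
\end{definition}

The truncation constant used in \cite{GDMM,Liu09} is
\begin{equation}\label{eq:delta}
\delta_n=\frac{1}{4n^{1/4}\sqrt{\pi\log n}}.
\end{equation}
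It satisfies $1/(2n^2)\le\delta_n\le 1/7<\Phi(-1)$ for all $n\ge2$. As
$\Phi(-b)\le\frac12e^{-b^2/2}$, this choice gives $b^2\le4\log n$.

\subsection{Threshold estimation}

The thresholds enter $\hat\Sigma_{jk}$ only through $\hat C_j$. The next lemma is
deterministic and remains valid when some estimated thresholds are infinite. It is
proved in Section~\ref{sm:thr}.

\begin{lemma}\label{lem:thr}
Suppose that $0<q\le\pi_j^r\le1-q$ for $r=1,\dots,l_j$. Then
\[
C_j\ge\sqrt{2/\pi}\;q\,(x_j^{l_j+1}-x_j^1)
\qquad\text{and}\qquad
\bigg|\frac{\hat C_j}{C_j}-1\bigg|\le\frac1q\max_r|\hat\pi_j^r-\pi_j^r|.
\]
\end{lemma}

\subsection{Concentration results}

\begin{assumption}\label{a1}
There is $\delta>0$ with $|\Sigma_{jk}^*|\le1-\delta$ for all $j\ne k$.
\end{assumption}

\begin{assumption}\label{a2}
All finite thresholds satisfy $|\Gamma_j^r|\le G$. We write $q=\Phi(-G)\le1/2$.
\end{assumption}

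These are Assumptions~3.1 and~3.2 of \cite{GDMM}. Let $p=\min_{j,r}P(X_j=x_j^r)>0$
denote the smallest probability of a level.

\paragraph{Convergence results for latent Gaussian models.}
We begin with the MLEs.

\begin{theorem}\label{thm:mle}
Under Assumptions~\ref{a1} and~\ref{a2} and the latent Gaussian model, there are
$B\ge e$ and $c>0$, depending only on $(\delta,G,p)$, such that every pair in
\textit{Case II} or \textit{Case III} satisfies
\begin{equation}\label{eq:mle}
P\big(|\hat\Sigma_{jk}^{\mathrm{ML}}-\Sigma_{jk}^*|\ge\epsilon\big)\le
Be^{-cn\epsilon^2}\qquad\text{for all }\epsilon>0 .
\end{equation}
In particular, for $D=(c\log2)^{-1/2}$ and all $\alpha\in(0,1)$, the maximum over these
pairs satisfies
\begin{equation}\label{eq:mle-orig}
P\Bigg(\max_{j,k}|\hat\Sigma_{jk}^{\mathrm{ML}}-\Sigma_{jk}^*|\ge
D\sqrt{\frac{\log n}{n}\log\frac B\alpha}\Bigg)\le\frac{d(d-1)}2\,\alpha .
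\end{equation}
\end{theorem}

Eq.~\eqref{eq:mle-orig} is Theorem~3.2 of \cite{GDMM}, without its conditions on the
sample size and on the critical points of the likelihood. The dependence on $p$ is not
a new restriction. The constants in \cite{GDMM} involve lower bounds on the joint and
conditional probabilities of the discrete states, and any such bound is also a lower
bound on $p$. The proof is in Section~\ref{sm:mle}.

\paragraph{Convergence of nonparanormal estimators.}
We now come to the main result. Write
$\Delta=\max_{j\le d_1<k}|\hat\Sigma_{jk}-\Sigma_{jk}^*|$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{a2} and the latent Gaussian copula model,
\[
P(\Delta\ge\epsilon)\le6\,d_1d_2\exp\bigg(-\frac{nq^2\epsilon^2}{200\,b^2}\bigg)
\qquad\text{whenever}\quad\frac{20\,\delta_n}{q}\le\epsilon\le1 .
\]
\end{theorem}

For comparison, Theorem~3.3 of \cite{GDMM} uses Eq.~\eqref{eq:delta} and states that
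\begin{equation}\label{eq:orig}
\begin{split}
P(\Delta\ge\epsilon)\le{}&8d^2\exp\Big(-\frac{\sqrt n\,\epsilon^2}{K_1^2\log n}\Big)
+8d^2\exp\Big(-\frac{n\epsilon^2}{K_2^2}\Big)
+8d^2\exp\Big(-\frac{\sqrt n}{8\pi\log n}\Big)\\
&+4\exp\big(-K_3\,n^{3/4}\sqrt{\log n}\big)+\frac{2}{\sqrt{\pi\log(nd_2)}}
\end{split}
\end{equation}
for $\epsilon$ in a bounded interval with left endpoint
$C_M\sqrt{\log d}\;n^{-1/4}\log n$, where $C_M>100$. The constants $K_1$ and $K_2$
collect a Lipschitz constant and characteristics of the discrete variables, and $K_3$
is a generic constant independent of $(n,d)$. We recover Eq.~\eqref{eq:orig} whatever
the values of $K_1$ and $K_2$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\delta_n$ be given by
Eq.~\eqref{eq:delta}.
\begin{enumerate}
\item[(a)] For all $n\ge2$ and $\epsilon>0$,
\[
P(\Delta\ge\epsilon)\le2d^2\exp\bigg(-\frac{q^2\sqrt n\,\min\{\epsilon,1\}^2}{800\log n}\bigg).
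\]
\item[(b)] For all $K_1,K_2>0$ there is $K_3=K_3(q,K_1)>0$ such that
Eq.~\eqref{eq:orig} holds for all $n\ge2$, all $d$ and all
$\epsilon\ge n^{-1/4}\log n$. For $n\ge n_0(q,K_1)$, its first and third terms
suffice.
\end{enumerate}
\end{corollary}

For fixed $G$ and $\log d=o(n/\log n)$, Theorem~\ref{thm:main} gives
\[
\Delta=O_P\Big(\delta_n+\sqrt{\log n\,\log d\,/\,n}\Big),
\]
which improves on the rate $n^{-1/4}\sqrt{\log n\log d}$ of Corollary~3.4 in
\cite{GDMM}. The power $n^{-1/4}$ survives only in the truncation term $\delta_n$, and
that term becomes negligible if one takes $\delta_n=1/n$ instead. Some dependence on
$G$ is unavoidable: a binary column whose rarer level has probability $o(1/n)$ is
constant with high probability.

\section{Conclusion}\label{sec:concl}

A Winsorized score is a poor estimate of an extreme Gaussian observation, and comparing
the two is what forces a separate analysis of the tails. It is a good estimate of the
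clipped observation. Once this is taken as the target, the tails contribute only an
expectation of order $\delta_n$, and the sampling error is controlled by two empirical
distribution functions and one bounded average. For the MLEs, it is enough to compare
the likelihood at a maximizer with the likelihood at the true correlation, so other
critical points play no role. We have not tried to optimize constants or to remove the
factor $b^2$ in Theorem~\ref{thm:main}.

\bigskip
\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Standard tools}

Theorem~\ref{thm:main} uses only the first two of the following facts. Throughout,
$\xi_1,\dots,\xi_n$ are independent copies of a real variable $\xi$, with average
$\bar\xi$, and $t>0$.
\begin{itemize}
\item \textit{Dvoretzky--Kiefer--Wolfowitz (DKW)} \cite{Massart90}. If $\xi$ has
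distribution function $F$, continuous or not, then the empirical distribution function
satisfies $P(\sup|F_n-F|>t)\le2e^{-2nt^2}$.
\item \textit{Hoeffding} \cite{Hoeffding63}. If $\xi$ lies in an interval of length $a$,
then $P(|\bar\xi-\E\xi|>at)\le2e^{-2nt^2}$.
\item \textit{Bernstein} \cite[Section~2.8]{Vershynin18}. If $|\xi|\le K(1+Y^2)$ with $Y$
standard normal, then $P(|\bar\xi-\E\xi|>t)\le2e^{-c_Knt^2}$ for $t\le1$, where
$c_K>0$ depends only on $K$.
\item \textit{Pinsker and $\chi^2$ bounds} \cite[Section~2.4]{Tsybakov09}. For
probability vectors $u,v$, the divergence $\KL(u\|v)=\sum_iu_i\log(u_i/v_i)$ satisfies
$\frac12\|u-v\|_1^2\le\KL(u\|v)\le\sum_i(u_i-v_i)^2/v_i$.
\item \textit{Plackett's identity} \cite{Plackett54}. The standard bivariate normal
distribution function and density satisfy
$\partial_\rho\Phi_2(x,y;\rho)=\phi_2(x,y;\rho)$ for $|\rho|<1$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:mle}}\label{sm:mle}

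Fix a pair and write $\rho^*=\Sigma_{jk}^*$ and
$\hat\rho=\hat\Sigma_{jk}^{\mathrm{ML}}$. All constants in this section, including
those implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$, depend only on $(\delta,G,p)$.
We show that there are constants $t_0,K,B,c'>0$ such that
\begin{equation}\label{eq:goal}
P(|\hat\rho-\rho^*|>Kt)\le Be^{-c'nt^2}\qquad\text{for }0<t\le t_0 .
\end{equation}
After enlarging $K$ so that $Kt_0\ge1$, the choice $t=\epsilon/(2K)$ gives
Eq.~\eqref{eq:mle} for $\epsilon\le2$. Larger errors are impossible, and
Eq.~\eqref{eq:mle-orig} follows by a union bound.

Note that each discrete variable has at most $1/p$ levels, and that consecutive
thresholds are at least $p$ apart because $\phi<1$. Moreover, by compactness,
\begin{equation}\label{eq:dens}
\phi_2(x,y;\rho)\gtrsim1\qquad\text{for }|x|,|y|\le G+3,\quad|\rho|\le1-\delta/2 .
\end{equation}

\subsection{Case III}

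Let $Q^*=Q(\rho^*,\Gamma)$. Every cell contains a square of side $p$ inside
$[-G-1,G+1]^2$, so all entries of $Q^*$ are $\gtrsim1$. By Hoeffding's inequality,
$\|\hat Q-Q^*\|_\infty\le t$ outside an event of probability at most
$2p^{-2}e^{-2nt^2}$. Assume this bound. Moving a threshold from $\Gamma_j^r$ to
$\hat\Gamma_j^r$ reclassifies a standard normal variable with probability
$|\hat\pi_j^r-\pi_j^r|\lesssim t$, and likewise for $k$. Hence
\begin{equation}\label{eq:move}
\|Q(\rho,\hat\Gamma)-Q(\rho,\Gamma)\|_1\lesssim t\qquad\text{for all }\rho\in[-1,1].
\end{equation}
In particular, for small $t_0$, the entries of $Q(\rho^*,\hat\Gamma)$ are $\gtrsim1$
and lie within $O(t)$ of those of $\hat Q$. Since $\hat\rho$ minimizes
$\KL(\hat Q\|Q(\rho,\hat\Gamma))$, the Pinsker and $\chi^2$ bounds give
\[
\tfrac12\|\hat Q-Q(\hat\rho,\hat\Gamma)\|_1^2\le
\KL\big(\hat Q\,\|\,Q(\hat\rho,\hat\Gamma)\big)\le
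\KL\big(\hat Q\,\|\,Q(\rho^*,\hat\Gamma)\big)\lesssim t^2 .
\]
With Eq.~\eqref{eq:move}, this yields $\|Q(\hat\rho,\Gamma)-Q^*\|_1\lesssim t$. The
corner entry $Q_{11}(\rho,\Gamma)=\Phi_2(\Gamma_j^1,\Gamma_k^1;\rho)$ is continuous on
$[-1,1]$. By Plackett's identity and Eq.~\eqref{eq:dens}, it is increasing, with slope
$\gtrsim1$ within distance $\delta/2$ of $\rho^*$. Therefore
$t\gtrsim\min\{|\hat\rho-\rho^*|,\delta/2\}\ge\frac\delta4|\hat\rho-\rho^*|$, which
proves Eq.~\eqref{eq:goal}. \qed

\subsection{Case II}

Put $g(u,v)=-\log\{\Phi(v)-\Phi(u)\}$. The convexity of $g$ is classical
\cite{Pratt81,Burridge81}. We include the computation because it also bounds the
curvature.

\begin{lemma}\label{lem:g}
For finite $u<v$, the Hessian of $g$ is positive definite with trace at most
$1+2/(v-u)^2$. The functions $g(-\infty,\cdot)$ and $g(\cdot,\infty)$ have second
derivatives in $(0,1]$.
\end{lemma}

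\begin{proof}
Let $M=\Phi(v)-\Phi(u)$, $A=\phi(u)/M$ and $A'=\phi(v)/M$. A standard normal variable
conditioned to lie in $(u,v)$ has mean $m=A-A'\in(u,v)$ and variance
$s^2=1+uA-vA'-m^2$. Differentiation gives
\[
\nabla^2g=\begin{pmatrix}A(m-u)&0\\0&A'(v-m)\end{pmatrix}
+AA'\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
The first matrix has positive diagonal entries with sum $1-s^2\le1$. By Jensen's
inequality and the concavity of $\log\phi$, we have $M\ge(v-u)\sqrt{\phi(u)\phi(v)}$,
so $AA'\le(v-u)^{-2}$. If $u=-\infty$ or $v=\infty$, the same computation applies with
the terms containing $A$ or $A'$, respectively, omitted.
\end{proof}

\paragraph{A convex criterion.}
Write $Y=X_k$, $\beta(\rho)=(1,\rho)/\sqrt{1-\rho^2}$ and $\beta^*=\beta(\rho^*)$. For
$\beta_1>0$ and nuisance parameters $\nu=(\gamma^1,\dots,\gamma^{l_j},\mu,\sigma)$, with
$\gamma^0=-\infty$ and $\gamma^{l_j+1}=\infty$, define
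\[
\ell(\beta,\nu;r,y)=g\Big(\beta_1\gamma^{r-1}-\beta_2\frac{y-\mu}\sigma,\;
\beta_1\gamma^{r}-\beta_2\frac{y-\mu}\sigma\Big).
\]
Let $\nu^*=(\Gamma_j,0,1)$, and let $\hat\nu$ be its first-step estimate. The likelihood
in Definition~\ref{def:mle2} equals $\exp\{-nL(\beta(\rho))\}$, where
$L(\beta)=\frac1n\sum_i\ell(\beta,\hat\nu;r_i,Y_i)$. By Lemma~\ref{lem:g}, each summand
is convex in $\beta$.

Consider the convex set on which $\beta_1\ge1$, $\|\beta-\beta^*\|_\infty\le1$ and
$\|\nu-\nu^*\|_\infty\le p/4$. There the arguments of $g$ satisfy $v-u\ge p/2$. On this
half-plane $g$ has bounded Hessian, so its gradient grows at most linearly, and the
same holds when one argument is infinite. The finite arguments and their first two
derivatives in $(\beta,\nu)$ are $O(1+|y|)$. By the chain rule, on this set,
\begin{equation}\label{eq:env}
\text{the first and second derivatives of $\ell$ in $(\beta,\nu)$ are }O(1+y^2).
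\end{equation}

\paragraph{The good event.}
The score $\nabla_\beta\ell(\beta^*,\nu^*)$ has mean zero, as one sees by
differentiating the finite sum $\sum_re^{-\ell(\beta,\nu^*;r,y)}=1$ at $\beta^*$. The
event $\mathcal J=\{X_j=x_j^1,\ G+2\le Y\le G+3\}$ has probability $\gtrsim1$ by
Eq.~\eqref{eq:dens}. Apply Bernstein's inequality to the two coordinates of the score
and to $Y$, $Y^2$, $\ind_{\mathcal J}$ and $\ind\{X_j\le x_j^r\}$, $r\le l_j$. With
probability at least $1-Be^{-c'nt^2}$, all of their averages lie within $t$ of their
means. For small $t_0$, it follows that $\|\hat\nu-\nu^*\|_\infty\lesssim t$ and that a
fraction $\gtrsim1$ of the observations falls in $\mathcal J$. As
$\frac1n\sum_iY_i^2\le2$, Eq.~\eqref{eq:env} and the mean value theorem then give
$\|\nabla L(\beta^*)\|_1\le K't$.

\paragraph{Localization.}
Fix $\rho\in(-1,1)$ with $\rho\ne\rho^*$. Write $\beta(\rho)=\beta^*+hw$, where
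$h=|\beta_2(\rho)-\beta_2^*|\ge|\rho-\rho^*|$. Along the curve $\beta(\cdot)$ we have
$\beta_1=\sqrt{1+\beta_2^2}$, so $|w_1|\le|w_2|=1$. The function $H(s)=L(\beta^*+sw)$ is
convex on $[0,h]$, and $H'(0)\ge-K't$.

Let $0\le s\le s_0=\min\{h,1\}$ and $\beta=\beta^*+sw$. An observation in $\mathcal J$
contributes
\[
\partial_v^2g\big(-\infty,\,\beta_1\hat\Gamma_j^1-\beta_2\tilde X_{ik}\big)\,
\big(w_1\hat\Gamma_j^1-w_2\tilde X_{ik}\big)^2\gtrsim1
\]
to $nH''(s)$. Indeed, the first factor is a positive continuous function at a bounded
argument, and $\tilde X_{ik}\ge|\hat\Gamma_j^1|+1$ for small $t_0$. All other
contributions are nonnegative, so $H''\ge\kappa$ on $[0,s_0]$ for a constant
$\kappa>0$. By convexity and $s_0\ge|\rho-\rho^*|/2$,
\[
L(\beta(\rho))-L(\beta^*)\ge h\,\frac{H(s_0)-H(0)}{s_0}\ge
h\Big(\frac\kappa4|\rho-\rho^*|-K't\Big).
\]
The right-hand side is positive when $|\rho-\rho^*|>4K't/\kappa$. If
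$4K't_0/\kappa<\delta$, it also tends to infinity as $\rho\to\pm1$, so the likelihood
vanishes at both endpoints. Hence every maximizer satisfies
$|\hat\rho-\rho^*|\le4K't/\kappa$, which proves Eq.~\eqref{eq:goal}. \qed

\medskip
Both arguments apply unchanged if the true nuisance parameters are used in place of
their estimates.

\section{Proof of Lemma~\ref{lem:thr}}\label{sm:thr}

The function $I=\phi\circ\Phi^{-1}$ vanishes at $0$ and $1$, and it is concave on
$[0,1]$ because $I'=-\Phi^{-1}$. Let $q\le u\le1-q$. Concavity gives
$I(u)\ge2qI(1/2)=\sqrt{2/\pi}\,q$. It also shows that every chord through $(u,I(u))$
has slope between $-I(u)/(1-u)$ and $I(u)/u$. Thus $|I(v)-I(u)|\le I(u)|v-u|/q$ for all
$v\in[0,1]$. Take $u=\pi_j^r$ and $v=\hat\pi_j^r$, multiply both inequalities by
$x_j^{r+1}-x_j^r$, and sum over $r$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sm:main}

Fix $j\le d_1<k$, drop these indices, and write $\rho=\Sigma_{jk}^*$, $X_i=X_{ij}$,
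$Y_i=Z_{ik}$ and $\hat Y_i=\psi(R_i/n)$. Almost surely, the $Y_i$ are distinct and $R_i$
is the rank of $Y_i$. An increasing affine change of the levels does not alter the
estimator, so we take the smallest level to be $0$ and the largest to be $1$. Put
\[
\eta=\epsilon/20,\qquad t=q\eta/b,\qquad\text{so that}\qquad
\delta_n\le q\eta=bt\le1/40 .
\]
By a union bound over the $d_1d_2$ pairs, it suffices to show that
$P(|\hat\Sigma-\rho|\ge\epsilon)\le6e^{-2nt^2}$. This is trivial unless $2nt^2\ge1$, in
which case $3b/n\le6bt^2\le t$.

Let $F_n$ be the empirical distribution function of the $Y_i$. By the DKW inequality,
used twice, and Hoeffding's inequality, the bounds
\begin{equation}\label{eq:event}
\sup|F_n-\Phi|\le t,\qquad\max_r|\hat\pi^r-\pi^r|\le t,\qquad
\Big|\frac1n\sum_{i=1}^nT(Y_i)X_i-\E[T(Y)X]\Big|\le2bt
\end{equation}
hold together with probability at least $1-6e^{-2nt^2}$. We work on this event. The
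rest of the proof is deterministic.

\paragraph{Counting ranks.}
For $-b<s<b$, we have $\hat Y_i\le s$ if and only if $R_i\le n\Phi(s)$, and
$T(Y_i)\le s$ if and only if $R_i\le nF_n(s)$. So $s$ separates $\hat Y_i$ from
$T(Y_i)$ for exactly $|\lfloor n\Phi(s)\rfloor-nF_n(s)|$ indices $i$. Integrating over
$s$,
\begin{equation}\label{eq:count}
\frac1n\sum_{i=1}^n|\hat Y_i-T(Y_i)|
=\int_{-b}^b\bigg|\frac{\lfloor n\Phi(s)\rfloor}{n}-F_n(s)\bigg|\,ds
\le2bt+\frac{2b}n .
\end{equation}

\paragraph{The cost of clipping.}
Since $s\Phi(-s)\le\phi(s)$, and since $2|y-T(y)|\le y^2-T(y)^2$ for $b\ge1$,
\begin{equation}\label{eq:clip}
2\,\E|Y-T(Y)|\le1-\E\,T(Y)^2=4\int_b^\infty s\Phi(-s)\,ds\le4\delta_n .
\end{equation}

\paragraph{The denominator.}
The scores are a permutation of $\psi(1/n),\dots,\psi(n/n)$. As $\psi(1-u)=-\psi(u)$,
their mean is $\psi(1)/n=b/n$. Their mean square is a Riemann sum for
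$\int_0^1\psi^2=\E\,T(Y)^2$, with error at most $2b^2/n$ because $\psi^2$ has total
variation $2b^2$. By Eq.~\eqref{eq:clip},
\[
|\hat\sigma-1|\le|\hat\sigma^2-1|\le4\delta_n+3b^2/n\le5q\eta\le\tfrac52\eta .
\]
Lemma~\ref{lem:thr} gives $|\hat C/C-1|\le t/q\le\eta$. Since $\eta\le1/20$, the ratio
$\theta=\hat\sigma\hat C/C$ satisfies $|\theta-1|\le4\eta$.

\paragraph{The numerator.}
Because $0\le X_i\le1$, the covariance $S$ is within $b/n$ of
$\frac1n\sum_i\hat Y_iX_i$. We replace $\hat Y_i$ by $T(Y_i)$ using
Eq.~\eqref{eq:count}, the average by its mean using Eq.~\eqref{eq:event}, and $T(Y)$ by
$Y$ using Eq.~\eqref{eq:clip}. As $\E[YX]=\rho C$ by Eq.~\eqref{eq:pop}, we obtain
\[
|S-\rho C|\le\frac bn+\Big(2bt+\frac{2b}n\Big)+2bt+2\delta_n\le7q\eta .
\]
Lemma~\ref{lem:thr} gives $C\ge\sqrt{2/\pi}\,q$, so $|S/C-\rho|\le9\eta$. Altogether,
\[
|\hat\Sigma-\rho|=\frac{|S/C-\rho\theta|}{\theta}\le\frac{9\eta+4\eta}{1-4\eta}
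<20\eta=\epsilon .
\]
This proves the theorem. \qed

\section{Proof of Corollary~\ref{cor}}

Let $\epsilon'=\min\{\epsilon,1\}$. Since $b^2\le4\log n$ and $6d_1d_2\le2d^2$,
Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:spec}
P(\Delta\ge\epsilon)\le2d^2\exp\bigg(-\frac{nq^2\epsilon'^2}{800\log n}\bigg)
\qquad\text{if }\epsilon'\ge20\delta_n/q .
\end{equation}

(a) If $\epsilon'\ge20\delta_n/q$, use Eq.~\eqref{eq:spec} and $n\ge\sqrt n$. Otherwise
$q^2\sqrt n\,\epsilon'^2/(800\log n)\le1/(32\pi\log^2n)<1$, and the claimed bound
exceeds one.

(b) Choose $n_0\ge2$ such that, for all $n\ge n_0$,
\[
\frac{20\delta_n}{q}\le\min\{1,\,n^{-1/4}\log n\}\qquad\text{and}\qquad
\frac{q^2\sqrt n}{800}\ge\max\Big\{\frac1{K_1^2},\frac1{8\pi}\Big\}.
\]
For such $n$, Eq.~\eqref{eq:spec} applies. Its right-hand side is at most the first
term of Eq.~\eqref{eq:orig} if $\epsilon\le1$, and at most the third term if
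$\epsilon>1$. For $n<n_0$, the choice $K_3=n_0^{-3/4}(\log n_0)^{-1/2}$ makes the fourth
term exceed one. \qed

\end{document}
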